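\documentclass[letterpaper,11pt]{article}

\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\ve}[2]{\langle #1 , #2 \rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Fixed-Step Greedy Coordinate Descent Can Be Triply\\ Exponentially Slower than Randomized Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the worst-case complexity of greedy (Gauss--Southwell) coordinate descent depends on the dimension $n$. The problem is convex, unconstrained and solvable, the gradient is coordinatewise $L$-Lipschitz, and the stepsize is $1/L$. We show that the error after $k$ iterations is at most $\Gamma_nLR^2/k$, where $R$ is the Euclidean distance from the initial point to the solution set, and that the best constant satisfies $\Gamma_n=\exp(\exp(\exp(\Theta(n))))$ as $n\to\infty$. For a random choice of coordinates the constant is at most $n^2$. A triply exponential gap also occurs between AdaBoost and its randomized version on the logarithm of the exponential loss, with real-valued features and a very large number of examples. The upper bound comes from a geometric theorem with wider consequences. Consider a differentiable convex function on $\R^n$ that has a minimizer, and any method that stops at stationary points and decreases the function by at least a fixed multiple of the gradient norm times the step length. Then the iterates form a path of finite length, and hence converge. No {\L}ojasiewicz inequality is needed. Our bounds do not cover exact line search.
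\end{abstract}

\section{Introduction}

Every coordinate descent method needs a rule for choosing the next coordinate. The oldest rule takes the partial derivative of largest magnitude, and AdaBoost \cite{FS} is its best known use in machine learning. Methods for very large problems usually draw the coordinate at random instead. This is commonly viewed as a compromise: a random iteration is cheap and easy to parallelize, while a greedy iteration makes more progress.

Fercoq and Richt\'arik \cite{FR} brought this compromise to boosting. They noticed that the logarithm of the exponential loss is a Nesterov smoothing \cite{Nes05} of a maximum, so that their smoothed parallel coordinate descent method (SPCDM) is a randomized counterpart of AdaBoost. They also suggested \cite[Section~6.2]{FR} that the diameter of the level set in their complexity bounds could be replaced by the initial distance to a solution. The distinction is essential in boosting, where level sets are often unbounded. For randomized methods the replacement is indeed possible \cite{LX,TTR}. We ask whether it is possible for the greedy rule, and at what price.

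\subsection{Greedy and randomized coordinate descent}

Let $f:\R^n\to\R$ be convex and differentiable. We assume that its gradient is coordinatewise Lipschitz, and we scale the constant to one:
\begin{equation}\label{eq:lip}
|\nabla_if(x+se_i)-\nabla_if(x)|\le |s|,\qquad x\in\R^n,\quad s\in\R,\quad i=1,\dots,n.
\end{equation}
Coordinate descent performs the iteration
\begin{equation}\label{eq:cd}
x_{k+1}=x_k-\nabla_{i_k}f(x_k)\,e_{i_k}.
\end{equation}
In the \emph{randomized} method the indices $i_k$ are independent and uniform. In the \emph{greedy} method $i_k$ maximizes $|\nabla_if(x_k)|$. Writing $\|\cdot\|$ for the Euclidean norm, define
\begin{equation}\label{eq:Gamma}
\Gamma_n=\sup\frac{k\,(f(x_k)-f(x^*))}{\|x_0-x^*\|^2}.
\end{equation}
The supremum is over all such functions $f$, all minimizers $x^*$ of $f$, all $k\ge1$ and all runs of the greedy method with $x_0\ne x^*$. The corresponding constant for the expected error of the randomized method is at most $n^2$. With the notation $\exp_3(s)=\exp(\exp(\exp(s)))$, our main result is that
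\begin{equation}\label{eq:main}
\exp_3(10^{-6}n)\;\le\;\Gamma_n\;\le\;\exp_3(4n)\qquad\text{for all sufficiently large }n.
\end{equation}

\subsection{Why the usual arguments do not bound $\Gamma_n$}

Three standard arguments come close to the question. None of them shows that $\Gamma_n$ is finite.

\begin{enumerate}
\item From a given point, the decrease guaranteed by a greedy step is at least the expected decrease guaranteed by a random step. However, the two methods soon visit different points, and the comparison cannot be repeated.

\item Suppose that the level set $\{f\le f(x_0)\}$ lies within distance $\mathcal R$ of the solution set. Then both methods have error at most $2n\mathcal R^2/k$ \cite{Nes12}. But $\mathcal R$ is not bounded by any multiple of $\|x_0-x^*\|$, even for quadratics in two variables.

\item The expected step of the randomized method is parallel to the gradient, which keeps $\Exp\|x_k-x^*\|^2$ under control. A greedy step only makes an acute angle with the negative gradient, and it can move away from $x^*$.
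\end{enumerate}

The problem is therefore geometric. We have to find out how far a path can travel if it crosses the level sets of a convex function at an angle bounded away from zero.

\subsection{Brief literature review}

\textbf{Greedy methods.} Nutini et al.\ \cite{Nut} showed that for strongly convex functions the greedy rule has a rate guarantee at least as good as that of the randomized rule, and often better. Stich et al.\ \cite{SRJ} gave examples on which the two rules make comparable progress per step. Mukherjee et al.\ \cite{MRS} proved that AdaBoost comes within $\epsilon$ of the exponential loss of any vector of $\ell_1$ norm $B$ in $13B^6\epsilon^{-5}$ iterations, and they pointed to the growth of the distance to the target as the obstacle to a better bound. For quadratic objectives the greedy method is matching pursuit, whose dimension-free rate is slower than $1/k$ \cite{LT}. The sharp exponent was found by Klusowski and Siegel \cite{KS}. Their example uses a new coordinate in every iteration, so it says little about a fixed dimension. Randomized AdaBoost was studied further by Fercoq \cite{Fer}. For the cyclic rule, Sun and Ye \cite{SY} established a gap of order $n^2$ from the randomized rule on quadratics.

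\textbf{Length of descent paths.} Manselli and Pucci \cite{MP} bounded the length of Euclidean steepest descent curves of quasiconvex functions by following the mean width of the remaining part of the curve. This idea underlies the theory of self-contracted curves \cite{DDDL}, which have finite length in every finite-dimensional normed space when bounded \cite{ST}. It also gives path length bounds of the form $2^{O(n\log n)}$ for gradient descent \cite{GBR}. These results require the distance to each later point of the path to be monotone. Some relaxations of this property allow bounded curves of infinite length in $\R^3$ \cite{DDD}. The integration over normal vectors in Section~\ref{sec:length} descends from the mean width argument, but it uses no monotonicity of distances.

\textbf{Convergence of iterates.} Absil et al.\ \cite{AMA} proved convergence of bounded sequences of iterates for analytic objectives under the descent condition \eqref{eq:descent} below. Their argument, and its extensions \cite{ABS}, rely on a {\L}ojasiewicz-type inequality, which smooth convex functions need not satisfy \cite{BDLM}. Bolte and Pauwels \cite{BP} constructed smooth convex functions in the plane on which exact coordinate minimization, and gradient descent with exact line search, do not converge. For variable metric methods on general convex problems, convergence is usually obtained from a summability condition on the changes of the metric \cite{CV}.

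\subsection{Contents}

Section~\ref{sec:setup} presents the algorithms and summarizes the results. Sections~\ref{sec:length} and~\ref{sec:stair} are purely geometric: the first bounds the length of descent paths, and the second constructs long ones. Section~\ref{sec:complexity} derives the convergence and complexity theorems. Section~\ref{sec:ada} builds the hard boosting problem and completes the proof of \eqref{eq:main}.

\section{Greedy Coordinate Descent Methods}\label{sec:setup}

\subsection{Problems and algorithms}

Our main example of a convex function satisfying \eqref{eq:lip} is the logarithm of the exponential loss,
\begin{equation}\label{eq:loss}
f(x)=\log\Big(\frac1m\sum_{j=1}^m\exp\big((Ax)_j\big)\Big),\qquad A\in[-1,1]^{m\times n},
\end{equation}
where the labels have been absorbed into the rows of $A$. For this function we also consider the stepsize of AdaBoost. It is defined whenever no column of $A$ is identically $1$ or identically $-1$, which we assume.

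\begin{algorithm}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0\in\R^n$
\FOR{$k\ge0$}
\STATE \textbf{Step 1.} Choose $i_k\in\arg\max_i|\nabla_if(x_k)|$
\STATE \textbf{Step 2.} Let $s_k=\nabla_{i_k}f(x_k)$ (fixed step), or $s_k=\artanh(\nabla_{i_k}f(x_k))$ (AdaBoost, for \eqref{eq:loss} only)
\STATE \textbf{Step 3.} Let $x_{k+1}=x_k-s_ke_{i_k}$
\ENDFOR
\end{algorithmic}
\caption{Greedy Coordinate Descent}\label{alg}
\end{algorithm}

Both versions of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:dec}
f(x_k)-f(x_{k+1})\;\ge\;\tfrac12|s_k|\,\|\nabla f(x_k)\|_\infty\;\ge\;\tfrac12\|\nabla f(x_k)\|_\infty^2.
\end{equation}
For the fixed step this follows from \eqref{eq:lip}. For AdaBoost, the inequality $e^{-sa}\le\cosh s-a\sinh s$, valid for $|a|\le1$, shows that the decrease is at least $\log\cosh s_k$. Concavity of $\tanh$ on $[0,\infty)$ then gives $\log\cosh s_k\ge\frac12s_k\tanh s_k$.

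\subsection{The randomized benchmark}

The following estimate is known \cite{Nes12,LX,TTR}. We include the proof because we apply it to a point $x^*$ that need not be a minimizer.

\begin{prop}\label{prop:random}
Let $f$ be convex and satisfy \eqref{eq:lip}. For every $x^*\in\R^n$, the randomized method \eqref{eq:cd} satisfies
\[
\Exp f(x_k)-f(x^*)\le\frac{n}{n+k}\Big(\tfrac12\|x_0-x^*\|^2+f(x_0)-f(x^*)\Big).
\]
\end{prop}
\begin{proof}
Given $x_k$, the expected change of $\frac12\|x-x^*\|^2$ in one step is $-\frac1n\ve{\nabla f(x_k)}{x_k-x^*}+\frac1{2n}\|\nabla f(x_k)\|^2$. The expected change of $f$ is at most $-\frac1{2n}\|\nabla f(x_k)\|^2$. By convexity, the sum of the two is at most $-\frac1n(f(x_k)-f(x^*))$. Add these inequalities and use that $f(x_k)$ is nonincreasing.
\end{proof}

Under the same assumptions $\nabla f$ is $n$-Lipschitz \cite{Nes12}. If $x^*$ is a minimizer, the bound is therefore at most $n^2\|x_0-x^*\|^2/k$.

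\subsection{Contributions}

\begin{enumerate}
\item \textbf{Finite length.} On a differentiable convex function on $\R^n$ with a minimizer, every sequence satisfying the descent condition \eqref{eq:descent} has finite length (Theorem~\ref{thm:finite}). This covers greedy and cyclic coordinate descent with fixed steps. We are not aware of an earlier proof that the iterates of these two methods converge on all convex functions that satisfy \eqref{eq:lip} and have a minimizer.

\item \textbf{Complexity in terms of the initial distance.} The constant $\Gamma_n$ is finite for every $n$ (Theorem~\ref{thm:rate}), and it grows triply exponentially (Corollary~\ref{cor:main}). The table lists the constants in the $1/k$ error bounds for iteration \eqref{eq:cd}. The last entry is new.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & radius of the level set & initial distance\\
\hline
randomized rule & at most $2n$ & at most $n^2$\\
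greedy rule & at most $2n$ & $\exp_3(\Theta(n))$\\
\hline
\end{tabular}
\end{center}

\item \textbf{Randomized boosting.} For large $n$ there are problems \eqref{eq:loss}, with real entries and very many rows, on which serial SPCDM needs triply exponentially fewer iterations than AdaBoost to reach a certain accuracy (Theorem~\ref{thm:lower}). The comparison does not charge AdaBoost for finding the best coordinate.

\item \textbf{Variable metrics.} In $\R^n$, the variable metric proximal gradient method converges on solvable convex problems if the metrics are uniformly bounded, uniformly positive definite and give an upper model at each step. The metrics may otherwise change arbitrarily (Theorem~\ref{thm:vm}).
\end{enumerate}

\section{Length of Cutting Sequences}\label{sec:length}

In this section there is no objective function. We keep only the half-spaces that its gradients define.

\begin{defn}
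Let $0<c\le1$. Points $x_0,\dots,x_k\in\R^n$, with $k\ge1$ and $x_{t+1}\ne x_t$, form a \emph{$c$-cutting sequence} if there are unit vectors $g_0,\dots,g_{k-1}$ such that, for each $t<k$, the half-space
\[
H_t=\{y:\ve{g_t}{y-x_t}\le-c\,\|x_{t+1}-x_t\|\}
\]
contains $x_{t+1},\dots,x_k$.
\end{defn}

\subsection{Good intervals}

Fix a $c$-cutting sequence. An \emph{interval} is a nonempty set $I$ of consecutive indices in $\{0,\dots,k-1\}$. Put
\[
\len(I)=\sum_{t\in I}\|x_{t+1}-x_t\|,\qquad K_I=\bigcap_{t\in I}H_t.
\]
The set $K_I$ contains every $x_s$ with $s>\max I$. We write $\mathbb B$ for the closed unit ball and $\vol$ for Lebesgue measure in the subspace under discussion. In every dimension the unit ball has volume less than $6$.

\begin{defn}
An interval $I$ is \emph{$(j,\varepsilon)$-good} if there are a point $q\in\{x_t:t\in I\}$, a $j$-dimensional linear subspace $E$, and a compact set $W\subseteq E\cap\mathbb B$ with $\vol(W)\ge\varepsilon$, such that
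\begin{equation}\label{eq:good}
\ve{w}{q-y}\ge\varepsilon\len(I)\qquad\text{for all }w\in W,\ y\in K_I.
\end{equation}
We call $(q,E,W)$ a \emph{certificate} of $I$.
\end{defn}

A single step $\{t\}$ is $(1,c/2)$-good, with $q=x_t$ and $W=\{sg_t:\frac12\le s\le1\}$.

The next two lemmas join good intervals. If their subspaces nearly agree, then the sets $W$ overlap and the progress in \eqref{eq:good} adds up. If their subspaces disagree, the union has a certificate of higher dimension. In both lemmas $0<\varepsilon\le2^{-15j}$, and $I_1,\dots,I_m$ are consecutive $(j,\varepsilon)$-good intervals that partition an interval $I$. Their certificates are $(q_i,E_i,W_i)$, and $P_i$ is the orthogonal projector onto $E_i$.

\begin{lem}\label{lem:merge}
If $\|P_i-P_1\|\le\varepsilon^6$ for all $i$, then $I$ is $(j,\varepsilon^5)$-good.
\end{lem}
\begin{proof}
For $w\in E_i$ we have $\|w-P_1w\|\le\varepsilon^6\|w\|$. Hence the set $V_i=P_1W_i\subseteq E_1\cap\mathbb B$ has volume at least $(1-\varepsilon^6)^j\varepsilon\ge\varepsilon/2$. Let $\chi_i$ be its indicator function and let $p_i=\len(I_i)/\len(I)$. Define
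\[
F=\sum_{i=1}^mp_i\chi_i,\qquad F_{ab}=\chi_a\chi_b\sum_{i=a}^bp_i\chi_i\quad(a\le b).
\]
All integrals below are over $E_1\cap\mathbb B$. Since $\int F\ge\varepsilon/2$, H\"older's inequality gives $\int F^3\ge(\varepsilon/2)^3/36$. Expanding the cube and ordering the three indices gives $F^3\le6\sum_{a\le b}p_ap_bF_{ab}$. As $\sum_{a\le b}p_ap_b\le1$, there are $a\le b$ with $\int F_{ab}\ge\varepsilon^3/1728$.

Consider the compact set $V=\{F_{ab}\ge2\varepsilon^4\}\subseteq V_a\cap V_b$. Since $F_{ab}\le1$ and $\varepsilon\le2^{-15}$,
\[
\vol(V)\ge\varepsilon^3/1728-12\varepsilon^4\ge\varepsilon^4.
\]
Let $W=\{w\in W_b:P_1w\in V\}$. The projector $P_1$ maps $W$ onto $V$, so $\vol(W)\ge\varepsilon^4$. We claim that $(q_a,E_b,W)$ is a certificate of $I$.

Fix $w\in W$ and $y\in K_I$, and put $v=P_1w$. Let $a=i_1<\dots<i_r=b$ be the indices $i\in[a,b]$ for which $v\in V_i$. For $l<r$, the set $W_{i_l}$ contains a vector whose projection is $v$, and this vector is within $2\varepsilon^6$ of $w$. Moreover, $q_{i_{l+1}}\in K_{I_{i_l}}$. Therefore
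\[
\ve{w}{q_{i_l}-q_{i_{l+1}}}\overset{\eqref{eq:good}}{\ge}\varepsilon\len(I_{i_l})-2\varepsilon^6\|q_{i_l}-q_{i_{l+1}}\|.
\]
We also have $\ve{w}{q_b-y}\ge\varepsilon\len(I_b)$, because $w\in W_b$. The distances $\|q_{i_l}-q_{i_{l+1}}\|$ sum to at most $\len(I)$. Adding the inequalities yields
\[
\ve{w}{q_a-y}\ge\big(\varepsilon F_{ab}(v)-2\varepsilon^6\big)\len(I)\ge\varepsilon^5\len(I).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:gain}
If $\|P_i-P_1\|\le\varepsilon^6$ for $i<m$ and $\|P_m-P_1\|>\varepsilon^6$, then $I$ is $(j+1,\varepsilon^{20})$-good.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:merge}, both $I_1\cup\dots\cup I_{m-1}$ and $I_m$ are $(j,\varepsilon^5)$-good. Let $(q,E,W)$ be a certificate of the one with the larger length. Then $\vol(W)\ge\varepsilon^5$ and
\begin{equation}\label{eq:base}
\ve{w}{q-y}\ge\tfrac12\varepsilon^5\len(I),\qquad w\in W,\ y\in K_I.
\end{equation}
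Let $P$ be the orthogonal projector onto $E$. By the triangle inequality, $\|P_i-P\|>\varepsilon^6/2$ for some $i\in\{1,m\}$. Orthogonal projectors of equal rank satisfy $\|P_i-P\|=\|P_i(\mathrm{Id}-P)\|$. Hence there is a unit vector $e\perp E$ with $\|P_ie\|>\varepsilon^6/2$.

The slab $\{w\in E_i\cap\mathbb B:|\ve{w}{e}|\le\varepsilon^8\}$ has width at most $4\varepsilon^2$, so its volume is at most $24\varepsilon^2<\varepsilon$. It cannot contain $W_i$. Thus some $w'\in W_i$ has $\dist(w',E)>\varepsilon^8$. For $y\in K_I$,
\begin{equation}\label{eq:extra}
\ve{w'}{q-y}=\ve{w'}{q-q_i}+\ve{w'}{q_i-y}\ge-\len(I).
\end{equation}
Now let
\[
W'=\Big\{\frac{w+sw'}{1+\varepsilon^6}\;:\;w\in W,\ 0\le s\le\varepsilon^6\Big\}\subseteq(E+\R w')\cap\mathbb B.
\]
Its volume is $(1+\varepsilon^6)^{-j-1}\vol(W)\,\varepsilon^6\dist(w',E)\ge\frac12\varepsilon^{19}\ge\varepsilon^{20}$. By \eqref{eq:base} and \eqref{eq:extra}, the inner product of any element of $W'$ with $q-y$ is at least $\frac12(\frac12\varepsilon^5-\varepsilon^6)\len(I)\ge\varepsilon^{20}\len(I)$.
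\end{proof}

\subsection{Bounds on the length}

Let $K=H_0\cap\dots\cap H_{k-1}$, and define
\begin{equation}\label{eq:const}
\eta=(2^{-15}c)^{20^n},\qquad C(n,c)=\exp\big((2^{16}/c)^{40^n}\big).
\end{equation}
The first bound says that a long cutting sequence has a point far from $K$.

\begin{thm}[Length and depth]\label{thm:depth}
For every $c$-cutting sequence in $\R^n$ there are an index $s<k$ and a unit vector $w$ such that
\[
\ve{w}{x_s-y}\ge\eta\sum_{t<k}\|x_{t+1}-x_t\|\qquad\text{for all }y\in K.
\]
\end{thm}
\begin{proof}
Let $\varepsilon_j=(2^{-15}c)^{20^{j-1}}$, so that $\varepsilon_j\le2^{-15j}$. We proceed in stages $j=1,\dots,n$. Stage $j$ receives a list, possibly empty, of consecutive $(j,\varepsilon_j)$-good intervals. The list for stage $1$ consists of all single steps.

Scan the list from left to right and form groups. A group ends with the first interval whose projector differs by more than $\varepsilon_j^6$ from the projector of the group's first interval. By Lemma~\ref{lem:gain}, the union of each completed group is $(j+1,\varepsilon_{j+1})$-good. These unions form the list for the next stage. At most one group is left incomplete. Its union is $(j,\varepsilon_j^5)$-good by Lemma~\ref{lem:merge}, and we set it aside.

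At stage $n$ every projector is the identity, so no group is completed. Hence the intervals set aside cover $\{0,\dots,k-1\}$, and there are at most $n$ of them. One of them carries at least a fraction $1/n$ of the total length. Take the point $q$ and any vector $w$ from its certificate. Since $\varepsilon_n^5/n\ge\eta$, the required inequality follows from \eqref{eq:good}. The vector $w$ is nonzero because $K\ni x_k$ is nonempty, and normalizing it preserves the inequality.
\end{proof}

The second bound involves only the initial point. This costs one more exponential.

\begin{thm}[Length and initial distance]\label{thm:drift}
For every $c$-cutting sequence in $\R^n$ and every $y^*\in K$,
\[
\sum_{t<k}\|x_{t+1}-x_t\|\le C(n,c)\,\|x_0-y^*\|.
\]
\end{thm}
\begin{proof}
Since $x_0\notin H_0$, we can translate and scale so that $y^*=0$ and $\|x_0\|=1$. Let $\Lambda=8/\eta$, and let $J\ge0$ be the largest integer with $\max_t\|x_t\|\ge\Lambda^J$.

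For $1\le i\le J$, let $k_i$ be the first index with $\|x_{k_i}\|\ge\Lambda^i$. The sequence $x_0,\dots,x_{k_i}$ has length at least $\Lambda^i/2$. Theorem~\ref{thm:depth} gives a point $q_i$ of this sequence with $\|q_i\|<\Lambda^i$, and a unit vector $w_i$, such that
\begin{equation}\label{eq:scale}
\ve{w_i}{q_i-y}\ge\tfrac12\eta\Lambda^i\qquad\text{for }y=0\text{ and for }y=x_t,\ t\ge k_i.
\end{equation}
Let $i<l\le J$. Then $\|q_l\|\ge\ve{w_l}{q_l}\ge\frac12\eta\Lambda^l>\Lambda^i$, so the index of $q_l$ is at least $k_i$. By \eqref{eq:scale}, $\ve{w_i}{q_l}\le\ve{w_i}{q_i}\le\Lambda^i\le\frac18\eta\Lambda^l$. It follows that $\ve{w_l-w_i}{q_l}\ge\frac38\eta\Lambda^l$, and hence $\|w_l-w_i\|\ge\frac38\eta$.

A comparison of volumes now gives $J\le(1+\frac{16}{3\eta})^n\le\Lambda^n$. Applying Theorem~\ref{thm:depth} to the whole sequence, with $y=0$, we bound its length by $\Lambda^{J+1}/\eta\le\Lambda^{3\Lambda^n}\le\exp(\Lambda^{n+1})$. Finally, $\Lambda\le(2^{16}/c)^{20^n}$ and $n+1\le2^n$.
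\end{proof}

\section{Long Staircases}\label{sec:stair}

We next construct a path that travels a triply exponential distance and is compatible with the greedy rule. The vectors $g_r$ below will become the directions of gradients.

\begin{defn}
A \emph{staircase} in $\R^n$ consists of points $y_0,\dots,y_N,y^*$ and vectors $g_0,\dots,g_{N-1}$ such that, for every $r<N$:
\begin{enumerate}
\item[(S1)] $y_{r+1}=y_r+\lambda_re_{i_r}$ for some coordinate $i_r$ and some $\lambda_r>0$;
\item[(S2)] entry $i_r$ of $g_r$ equals $-1$, and all other entries lie in $[-\frac14,\frac14]$;
\item[(S3)] $\ve{g_r}{y-y_{r+1}}<0$ for all $y\in\{y_{r+2},\dots,y_N,y^*\}$.
\end{enumerate}
\end{defn}

The construction has three steps. We first build a bounded curve of doubly exponential length. We then let it expand at a constant relative rate, which gives the third exponential. Finally, we follow the expanding curve one coordinate at a time.

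\subsection{A long bounded curve}

Fix an integer $p\ge1$ and put $T=2^{p+2+2^{p+1}}$.

\begin{lem}\label{lem:spiral}
There are smooth maps $z,u:[0,T]\to\R^{2p+1}$ with $\|z(t)\|_\infty\le1$, $\|z'(t)\|_\infty\le1$ and $\|u(t)\|_1\le3$, such that
\[
\ve{u(t)}{z'(t)}\le-\tfrac1{16},\qquad\ve{u(t)}{z(s)-z(t)}<0\quad\text{for }s>t.
\]
\end{lem}
\begin{proof}
Let $a_j=2^{-j-1-2^j}$. Then $a_1=\frac1{16}$, $a_{j+1}=2^ja_j^2$ and $a_{p+1}=1/T$. For $1\le j\le p$ let $\rho_j=2^{j-p}a_{p+1}/a_{j+1}$, so that $\rho_1<\dots<\rho_p=1$. Identify $\R^{2p+1}$ with $\mathbb C^p\times\R$ and set
\[
z_j(t)=\rho_je^{\ii t/\rho_j},\quad u_j(t)=(2^{-j}-\ii a_j)e^{\ii t/\rho_j}\quad(j\le p),\qquad z_{p+1}(t)=a_{p+1}t,\quad u_{p+1}(t)=-1.
\]
The three norm bounds are immediate. A direct computation gives $\ve{u(t)}{z(t+s)-z(t)}=\sum_{j=1}^{p+1}\psi_j(s)$, where
\[
\psi_j(s)=\rho_j\Big(2^{-j}\big(\cos\tfrac s{\rho_j}-1\big)-a_j\sin\tfrac s{\rho_j}\Big)\quad(j\le p),\qquad\psi_{p+1}(s)=-a_{p+1}s.
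\]
The derivative of the sum at $s=0$ is $-\sum_ja_j\le-\frac1{16}$.

Fix $s>0$, and let $J$ be the number of indices $j\le p$ with $s>\frac\pi2\rho_j$. These are the indices $1,\dots,J$. For every $j>J$ we have $\psi_j(s)\le-\frac2\pi a_js<0$, which settles the case $J=0$. If $J\ge1$, the same inequality gives $\psi_{J+1}(s)<-a_{J+1}\rho_J=-2^{J-p}a_{p+1}$. On the other hand, for $j\le J$,
\[
\psi_j(s)\le\rho_j\Big(\sqrt{4^{-j}+a_j^2}-2^{-j}\Big)\le\rho_j2^{j-1}a_j^2=\tfrac12\rho_ja_{j+1}=2^{j-1-p}a_{p+1}.
\]
These $J$ terms add up to less than $2^{J-p}a_{p+1}$, so the whole sum is negative.
\end{proof}

Each circle returns to its starting point, and so it violates its own supporting half-plane. The violation is only quadratic in the slope $a_j$. The next circle can therefore absorb it with the much smaller slope $a_{j+1}$, and this repeated squaring is what makes $T$ doubly exponential.

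\subsection{An expanding curve}

Let $d=2p+2$ and $c_0=1/700$, and let $\one$ be the all-ones vector in $\R^{2p+1}$. Define $X,G:[0,T]\to\R^d$ and $X^*\in\R^d$ by
\[
X(t)=e^t\Big(1,\ \one+\tfrac16z(t)\Big),\qquad G(t)=\tfrac17\Big(-\ve{u(t)}{\one+\tfrac16z(t)},\ u(t)\Big),\qquad X^*=e^{-T}X(T).
\]
Then $\ve{G(t)}{X(s)}=\frac1{42}e^s\ve{u(t)}{z(s)-z(t)}$. Lemma~\ref{lem:spiral} implies that, for all $t$ and all coordinates $j$,
\begin{equation}\label{eq:local}
\|G(t)\|_1\le1,\qquad\tfrac23e^t\le X_j'(t)\le\tfrac43e^t,\qquad\ve{G(t)}{X'(t)}\le-c_0e^t,
\end{equation}
and that, for $t<s\le T$,
\begin{equation}\label{eq:global}
\ve{G(t)}{X(s)-X(t)}<0,\qquad\ve{G(t)}{X^*-X(t)}<0.
\end{equation}

\subsection{Moving one coordinate at a time}

The largest entry of $G(t)$ need not belong to the coordinate that we want to move. To correct this we use several copies of the curve. A vector orthogonal to the diagonal can then single out any coordinate, while having little effect on \eqref{eq:global}.

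\begin{thm}[Long staircases]\label{thm:stair}
If $n\ge10^5(2p+2)+1$, there is a staircase in $\R^n$ with $0<\|y^*-y_0\|^2\le n/9$ whose last segment has length $\lambda_{N-1}=e^{T-1}/8$.
\end{thm}
\begin{proof}
Let $M=10^5$. We first work in $(\R^d)^M$, and write $\overline Y=(Y,\dots,Y)$ for $Y\in\R^d$. Coordinate $j$ of any of the $M$ copies is said to have \emph{type} $j$. We order the coordinates copy by copy, and write $i^+$ for the successor of $i$ in the resulting cyclic order. Any $d$ consecutive coordinates have distinct types. Let
\[
\Delta_i=e_i-\frac1M\sum_{i'\text{ of the same type as }i}e_{i'}.
\]
This vector is orthogonal to every $\overline Y$.

Let $h>0$ be small, with $(T-1)/h$ an integer. The path starts at $y_0=\overline{X(0)}$ and has one round for each $t\in\{0,h,\dots,T-1-h\}$. In round $t$ we go through all coordinates in order, and raise each coordinate of type $j$ from $X_j(t)$ to $X_j(t+h)$. To the move of coordinate $i$ in round $t$ we attach the vector
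\begin{equation}\label{eq:normal}
g=\overline{G(t)}-25\Delta_i-4\Delta_{i^+}.
\end{equation}
Entry $i$ of $g$ is at most $-23$, and all other entries have modulus at most $5$. Put $y^*=\overline{X^*}$.

Let $y^+$ be the endpoint of this move. We claim that, if $h$ is small enough, then $\ve{g}{y-y^+}<0$ for $y=y^*$ and for every vertex $y$ after $y^+$. By uniform continuity there is $\zeta>0$ such that $\|X'(s)-X'(t)\|_\infty\le c_0/2$ whenever $|s-t|\le2\zeta$. We take $h\le\zeta$ and distinguish two cases.

\begin{enumerate}
\item[(i)] The vertex $y$ is reached in a round $s\le t+\zeta$. Put $\kappa=he^t$. Each move of type $j$ between $y^+$ and $y$ has length within $c_0\kappa/2$ of $hX_j'(t)$. By \eqref{eq:local}, this length lies in $[\kappa/2,3\kappa/2]$. Split these moves into $b\ge0$ blocks of $d$ consecutive moves and a remainder of fewer than $d$ moves.

By \eqref{eq:local}, each block contributes at most $-c_0\kappa/2$ to $\ve{\overline{G(t)}}{y-y^+}$, and the remainder contributes at most $3\kappa/2$. No coordinate decreases, each type moves at most $b+1$ times, and the first move is that of $i^+$. Therefore
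\[
\ve{g}{y-y^+}\le\kappa\Big(-\frac{bc_0}2+\frac32-4\cdot\frac12+\frac{25+4}{M}\cdot\frac32(b+1)\Big)\le\kappa\Big(-\frac12+\frac{c_0}2\Big)<0,
\]
where we used $87/M\le c_0$.

\item[(ii)] Either $y$ is reached in a round $s>t+\zeta$, or $y=y^*$. Let $Y=X(s)$ or $Y=X^*$, respectively. Then $y=\overline Y+O(h)$ and $y^+=\overline{X(t)}+O(h)$, uniformly in $s$ and $t$. Hence
\[
\ve{g}{y-y^+}=M\ve{G(t)}{Y-X(t)}+O(h).
\]
By \eqref{eq:global} and compactness, the first term is at most a negative constant independent of $h$. So the claim holds for small $h$.
\end{enumerate}

Now add one coordinate, with unit vector $e_*$. All points constructed so far get the entry $0$ in this coordinate, and all vectors \eqref{eq:normal} get the entry $-1$. Append a last move of length $\lambda=e^{T-1}/8$ in the direction $e_*$. The new vertex $y_N$ satisfies (S3) for all earlier moves, because the last move decreases each of the corresponding inner products by $\lambda$.

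To the last move we attach $g_{N-1}=\frac14e_1-e_*$. The first coordinates of $y_N$ and $y^*$ are $e^{T-1}$ and $1$, so
\[
\ve{g_{N-1}}{y^*-y_N}=\tfrac14(1-e^{T-1})+\lambda<0.
\]
Rescaling the earlier vectors gives (S2), since $5/23<1/4$. The vector $y^*-y_0$ is nonzero because $z(T)\ne z(0)$, and its entries have modulus at most $1/3$. Any remaining coordinates of $\R^n$ are filled with zeros.
\end{proof}

\section{Iteration Complexity}\label{sec:complexity}

We apply the bounds of Section~\ref{sec:length} to sequences that satisfy the descent condition of \cite{AMA}, in the following form:
\begin{equation}\label{eq:descent}
f(x_t)-f(x_{t+1})\ge c\,\|\nabla f(x_t)\|\,\|x_{t+1}-x_t\|,\qquad\text{and }x_{t+1}=x_t\text{ if }\nabla f(x_t)=0.
\end{equation}

\begin{thm}[Finite length]\label{thm:finite}
Let $f:\R^n\to\R$ be convex and differentiable, and let $\{x_t\}$ satisfy \eqref{eq:descent} for some $0<c\le1$. If $f(x^*)\le f(x_k)$, then
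\[
\sum_{t<k}\|x_{t+1}-x_t\|\le C(n,c)\,\|x_0-x^*\|,
\]
with $C(n,c)$ as in \eqref{eq:const}. In particular, if $f$ has a minimizer, then the whole sequence has finite length and converges.
\end{thm}
\begin{proof}
Discard the steps with $x_{t+1}=x_t$, and let $g_t=\nabla f(x_t)/\|\nabla f(x_t)\|$. If $f(y)\le f(x_{t+1})$, convexity gives
\[
\ve{\nabla f(x_t)}{y-x_t}\le f(y)-f(x_t)\overset{\eqref{eq:descent}}{\le}-c\,\|\nabla f(x_t)\|\,\|x_{t+1}-x_t\|,
\]
that is, $y\in H_t$. The values $f(x_t)$ are nonincreasing, so $x_0,\dots,x_k$ is a $c$-cutting sequence and $x^*\in K$. Apply Theorem~\ref{thm:drift}.
\end{proof}

\begin{thm}[Complexity of the greedy rule]\label{thm:rate}
Let $f$ be convex and satisfy \eqref{eq:lip}, and put $C_n=C(n,\frac1{2\sqrt n})$. For every $x^*\in\R^n$ and $k\ge1$, the iterates of Algorithm~\ref{alg} satisfy
\[
f(x_k)-f(x^*)\le\frac{8nC_n^2\,\|x_0-x^*\|^2}{k}.
\]
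If $f$ has a minimizer, then the iterates converge to a minimizer.
\end{thm}
\begin{proof}
By \eqref{eq:dec}, condition \eqref{eq:descent} holds with $c=\frac1{2\sqrt n}$. Let $r_t=f(x_t)-f(x^*)$. We may assume $r_k>0$. Theorem~\ref{thm:finite} shows that $\|x_t-x^*\|\le D$ for all $t\le k$, where $D=2C_n\|x_0-x^*\|$. By convexity, $r_t\le\sqrt n\,D\,\|\nabla f(x_t)\|_\infty$. Then \eqref{eq:dec} gives $r_{t+1}\le r_t-r_t^2/(2nD^2)$. So $1/r_t$ increases by at least $1/(2nD^2)$ in each of the first $k$ iterations, which proves the bound. The last assertion follows from this bound and Theorem~\ref{thm:finite}.
\end{proof}

Cutting sequences also arise in composite problems.

\begin{thm}[Variable metrics]\label{thm:vm}
Let $F=f+\Psi$ have a minimizer, where $f:\R^n\to\R$ is convex and differentiable and $\Psi$ is proper, closed and convex. Let $B_t$ be symmetric matrices with eigenvalues in a fixed interval $[a,b]$, $a>0$. Let $x_0\in\dom\Psi$ and $x_{t+1}=x_t+h_t$, where
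\[
h_t=\arg\min_h\big\{\ve{\nabla f(x_t)}{h}+\tfrac12\ve{B_th}{h}+\Psi(x_t+h)\big\}.
\]
Assume that $f(x_{t+1})\le f(x_t)+\ve{\nabla f(x_t)}{h_t}+\frac12\ve{B_th_t}{h_t}$ for all $t$. Then $\sum_t\|h_t\|<\infty$, and the iterates converge to a minimizer of $F$.
\end{thm}
\begin{proof}
The vector $-\nabla f(x_t)-B_th_t$ is a subgradient of $\Psi$ at $x_{t+1}$. Together with the convexity of $f$ and the assumed inequality, this gives
\begin{equation}\label{eq:three}
F(y)\ge F(x_{t+1})-\ve{B_th_t}{y-x_t}+\tfrac12\ve{B_th_t}{h_t},\qquad y\in\R^n.
\end{equation}
The choice $y=x_t$ shows that $F(x_t)$ is nonincreasing. We also have $\ve{B_th_t}{h_t}\ge\sqrt{a/b}\,\|B_th_t\|\,\|h_t\|$. After discarding zero steps, the iterates therefore form a cutting sequence with $c=\frac12\sqrt{a/b}$ and $g_t=-B_th_t/\|B_th_t\|$, and every minimizer lies in all the half-spaces. Theorem~\ref{thm:drift} gives finite length. Letting $t\to\infty$ in \eqref{eq:three} and using lower semicontinuity shows that the limit minimizes $F$.
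\end{proof}

Condition \eqref{eq:descent} holds for several other familiar methods, so Theorem~\ref{thm:finite} applies to them as well.

\begin{enumerate}
\item \emph{Parallel greedy updates.} Assume \eqref{eq:lip}, and update the $\tau$ coordinates with the largest $|\nabla_if|$ using the stepsize $1/\tau$. Jensen's inequality gives \eqref{eq:descent} with $c=\frac12\sqrt{\tau/n}$.

\item \emph{Cyclic updates.} Assume \eqref{eq:lip}, and regard one sweep of \eqref{eq:cd} as a single step $h$. The decrease is at least $\frac12\|h\|^2$. Since $\nabla f$ is $n$-Lipschitz, the gradient at the start of the sweep has norm at most $(1+n^{3/2})\|h\|$.

\item \emph{Line search methods.} If the search directions make an angle with $-\nabla f$ that is bounded away from $\pi/2$, then the Armijo condition implies \eqref{eq:descent}. Exact line search does not imply it, as the examples of \cite{BP} confirm.
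\end{enumerate}

\section{A Hard Boosting Problem}\label{sec:ada}

We turn a staircase into a maximum of affine functions and then smooth the maximum, as in \cite{Nes05,FR}. When the smoothing parameter is small, the greedy method follows the staircase.

\subsection{A piecewise affine function}

Fix a staircase in $\R^n$. For $0<\theta\le\frac14$ define $\delta_r=\theta^{r+1}$ and $v_r=\sum_{s=r}^{N-1}\delta_s\lambda_s$, so that $v_N=0$. Consider the affine functions
\[
\varphi_r(y)=\delta_r\ve{g_r}{y-y_{r+1}}+v_{r+1}\quad(0\le r<N),\qquad\varphi_N=0,\qquad\varphi_{N+i}(y)=\ve{e_i}{y}-Q\quad(1\le i\le n).
\]
Here $Q$ is so large that the last $n$ functions are negative at $y_0,\dots,y_N,y^*$. Their only purpose is to normalize the columns of the data matrix. For $r<N$ we have $\varphi_r(y_r)=v_r$ and $\varphi_r(y_{r+1})=v_{r+1}$. Let $\varphi=\max_s\varphi_s$.

\begin{lem}\label{lem:pieces}
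If $\theta$ is small enough, then $\varphi(y^*)=0=\min\varphi$, and the following hold for every $r<N$.
\begin{enumerate}
\item[(i)] On the half-open segment $[y_r,y_{r+1})$ we have $\varphi_s<\varphi_r$ for all $s\notin\{r-1,r\}$.
\item[(ii)] If $r\ge1$, then $\varphi_r-\varphi_{r-1}$ vanishes at $y_r$ and has positive partial derivatives in the coordinates $i_{r-1}$ and $i_r$.
\end{enumerate}
\end{lem}
\begin{proof}
For $s<N$ we have $\varphi_s(y)=\delta_s(\ve{g_s}{y-y_{s+1}}+O(\theta))$ as $\theta\to0$. By (S3), for small $\theta$ the function $\varphi_s$ is negative at $y^*$ and at $y_{s+2},\dots,y_N$. This proves the first assertion. Since $\varphi_r\ge0$ on $[y_r,y_{r+1}]$, it also proves (i) for $s\le r-2$. The case $s>N$ follows from the choice of $Q$.

If $r<s\le N$, then $\varphi_s(y_r)=O(\theta\delta_r)$, while $v_r\ge\delta_r\lambda_r$. So $\varphi_s(y_r)<\varphi_r(y_r)$ for small $\theta$. The same argument at the next vertex gives $\varphi_s(y_{r+1})\le v_{r+1}=\varphi_r(y_{r+1})$, with equality for $s=r+1$. Linear interpolation completes the proof of (i).

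Both $\varphi_r$ and $\varphi_{r-1}$ equal $v_r$ at $y_r$. The gradient of their difference is $\delta_{r-1}(\theta g_r-g_{r-1})$. Entry $i_{r-1}$ of $g_{r-1}$ is $-1$, and entry $i_r$ is negative by (S3) with $y=y_{r+1}$. This gives (ii) for small $\theta$.
\end{proof}

\subsection{Smoothing}

Fix such a $\theta$. From now on, asymptotic notation refers to $\mu\to0$, with the staircase and $\theta$ fixed.

For $\mu>0$ let $A$ be the matrix in which, for each $s$, the vector $\nabla\varphi_s$ appears as a row
\[
\Big\lceil\exp\Big(\frac{\varphi_s(y_0)-\min_l\varphi_l(y_0)}{\mu}\Big)\Big\rceil
\]
times. Its entries lie in $[-1,1]$, and each column contains both a $0$ and a $1$. Let $f$ be the corresponding function \eqref{eq:loss}. For suitable numbers $\kappa_s\in[1,2]$, which account for the rounding,
\begin{equation}\label{eq:smooth}
\mu f(x)=\Phi_\mu(y_0+\mu x)+\text{const},\qquad\Phi_\mu(y)=\mu\log\sum_s\kappa_s\exp\big(\varphi_s(y)/\mu\big).
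\end{equation}
We have $\varphi\le\Phi_\mu\le\varphi+O(\mu)$ on $\R^n$. Moreover, $\nabla f(x)=\sum_s\pi_s\nabla\varphi_s$, where the probabilities $\pi_s$ are proportional to $\kappa_s\exp(\varphi_s(y_0+\mu x)/\mu)$.

Run either version of Algorithm~\ref{alg} from $x_0=0$, and put $\xi_k=y_0+\mu x_k$. The estimates below are uniform over all ways of breaking ties.

\begin{lem}\label{lem:track}
Let $r<N$ and $y'\in(y_r,y_{r+1})$. There is a run of consecutive iterates $\xi_k$ that starts at $y_r+o(1)$, ends at $y'+o(1)$, and has steps of length at most $(2+o(1))\mu\delta_r$.
\end{lem}
\begin{proof}
We use induction on $r$. Some iterate equals $y_r+o(1)$. For $r=0$ this is clear. For $r\ge1$ it follows from the statement for $r-1$, in which $y'$ can be arbitrarily close to $y_r$.

By Lemma~\ref{lem:pieces}(i), the segment $[y_r,y']$ has a compact neighborhood $U$ on which $\varphi_s<\varphi_r$ for all $s\notin\{r-1,r\}$. For these $s$ we have $\pi_s=o(1)$ uniformly on $U$. So on $U$ the gradient has the form
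\[
\sigma\big((1-\alpha)g_{r-1}+\alpha g_r\big)+o(1),\qquad\delta_r\le\sigma\le\tfrac14,\quad0\le\alpha\le1,
\]
where the term $g_{r-1}$ is absent if $r=0$. Consider the vector in parentheses. By (S2), one of its entries $i_{r-1},i_r$ is at most $-\frac12+\frac18=-\frac38$. All its entries are at most $\frac14$, and the entries other than these two are at least $-\frac14$. Hence, for small $\mu$, every greedy step taken in $U$ increases coordinate $i_{r-1}$ or coordinate $i_r$. The step has length between $\mu\|\nabla f\|_\infty$ and $2\mu\|\nabla f\|_\infty$, because $s\le\artanh s\le2s$ on $[0,\frac12]$.

Let $r\ge1$. By Lemma~\ref{lem:pieces}(ii), the difference $\varphi_r-\varphi_{r-1}$ is $o(1)$ at our starting iterate, and each step in $U$ increases it by at least a constant times the step length. After a path of length $o(1)$ it exceeds $\sqrt\mu$, and it stays above $\sqrt\mu$ while the iterates remain in $U$. From then on $\pi_{r-1}\le2e^{-1/\sqrt\mu}$, so the gradient is $\delta_rg_r+o(1)$. For $r=0$ the gradient has this form from the start.

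Only coordinate $i_r$ is selected in this phase. The iterates move parallel to the segment, at distance $o(1)$ from it, with steps of length between $(1-o(1))\mu\delta_r$ and $(2+o(1))\mu\delta_r$. They therefore reach $y'+o(1)$ before leaving $U$.
\end{proof}

\subsection{The lower bound}

\begin{thm}[Greedy versus randomized boosting]\label{thm:lower}
For every sufficiently large $n$ there are a matrix $A\in[-1,1]^{m\times n}$, a point $x^*\in\R^n$ and an integer $k\ge1$ with the following properties. Let $f$ be given by \eqref{eq:loss}, let $x_0=0$, and let $\epsilon=\|x^*\|^2/k$. Then $\epsilon\ge1$, and:
\begin{enumerate}
\item[(i)] both versions of Algorithm~\ref{alg}, with any way of breaking ties, satisfy
\[f(x_k)-f(x^*)\ge2\exp_3(10^{-6}n)\,\epsilon;\]
\item[(ii)] the randomized method \eqref{eq:cd} satisfies
\[\Exp f(x_t)-\inf f\le\Big(\frac{nk}t+1\Big)\epsilon\qquad\text{for all }t\ge1.\]
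\end{enumerate}
\end{thm}
\begin{proof}
Take the staircase of Theorem~\ref{thm:stair} with the largest admissible $p$, and construct $A$ as above. Write $\lambda=\lambda_{N-1}$ and $\delta=\delta_{N-1}$, and set
\[
x^*=\frac{y^*-y_0}{\mu},\qquad k=\Big\lceil\frac{\lambda}{5\mu\delta}\Big\rceil.
\]
Then $\|x^*\|^2=\Theta(\mu^{-2})$ and $\epsilon=\Theta(\mu^{-1})$. In particular, $\epsilon\ge1$ for small $\mu$.

Apply Lemma~\ref{lem:track} to the midpoint $y'$ of the last segment. The resulting run has at least $(1-o(1))\lambda/(4\mu\delta)$ steps, so for small $\mu$ it ends after iteration $k$. By Lemma~\ref{lem:pieces}, $\varphi(y')=\delta\lambda/2$ and $\varphi(y^*)=0$. Since $f$ is nonincreasing along the iterates,
\[
\mu\big(f(x_k)-f(x^*)\big)\overset{\eqref{eq:smooth}}{\ge}\tfrac12\delta\lambda-o(1).
\]
Using $\mu^2\|x^*\|^2\le n/9$, we obtain for small $\mu$
\[
\frac{f(x_k)-f(x^*)}{\epsilon}\ge\frac{9\lambda^2}{10n}-o(1)\ge\frac{\lambda^2}{2n}=\frac{e^{2T-2}}{128\,n}.
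\]
Here $T\ge2^{2^{p+1}}$ and $p=n/(2\cdot10^5)-O(1)$. So $\log\log T\ge3\cdot10^{-6}n$ for large $n$, which proves (i).

By \eqref{eq:smooth} and Lemma~\ref{lem:pieces}, $f(0)-f(x^*)=O(\mu^{-1})$ and $f(x^*)-\inf f=O(1)$. For small $\mu$ these quantities are at most $\frac12\|x^*\|^2$ and $\epsilon$, respectively. Proposition~\ref{prop:random} now gives (ii).
\end{proof}

\begin{cor}\label{cor:main}
The constant $\Gamma_n$ in \eqref{eq:Gamma} is finite for every $n$, and it satisfies \eqref{eq:main} for all sufficiently large $n$.
\end{cor}
\begin{proof}
Theorem~\ref{thm:rate} gives $\Gamma_n\le8nC_n^2$, where $\log\log C_n=40^n\log(2^{17}\sqrt n)$. Since $\log40<4$, the upper bound follows.

For the lower bound we make the point $x^*$ of Theorem~\ref{thm:lower} an exact minimizer. Let $\rho(s)$ equal $0$ for $s\le0$, $s^2/2$ for $0\le s\le1$, and $s-\frac12$ for $s\ge1$. The function $\tilde f=\rho(f-f(x^*))$ is convex and differentiable, and $x^*$ minimizes it. It satisfies \eqref{eq:lip}, because $0\le\rho'\le1$, $\rho'$ is $1$-Lipschitz, and $(\nabla_if)^2+\nabla^2_{ii}f$ is a weighted average of the numbers $A_{ji}^2\le1$.

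The gradients of $f$ and $\tilde f$ agree wherever $f\ge f(x^*)+1$. By Theorem~\ref{thm:lower}(i), the greedy iterates $x_0,\dots,x_k$ are therefore the same for both functions. Finally, $\tilde f(x_k)-\tilde f(x^*)\ge\frac12(f(x_k)-f(x^*))$.
\end{proof}

We close with some comments on the scope of these results.

\begin{enumerate}
\item The matrix in Theorem~\ref{thm:lower} has $\max_jA_{ji}^2=1$ for every $i$. So the randomized method in (ii) is SPCDM with $\tau=1$ and the weights prescribed in \cite{FR}. After $\lceil nk/\exp_3(10^{-6}n)\rceil$ iterations, its expected error is already smaller than the error of AdaBoost after $k$ iterations.

\item The form of both constants in \eqref{eq:const} is forced. For $c=\frac1{2\sqrt n}$, any improvement of Theorem~\ref{thm:depth} or Theorem~\ref{thm:drift} would pass to $\Gamma_n$ through the proofs above. By Corollary~\ref{cor:main}, $1/\eta$ must be doubly exponential in $n$ and $C(n,c)$ must be triply exponential.

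\item The lower bound is asymptotic, and we have not optimized the constants $10^{-6}$ and $4$. The instances have a huge number of rows and are extremely ill conditioned. They do not conflict with the advantage of the greedy rule on well conditioned problems \cite{Nut}.

\item Theorem~\ref{thm:lower} concerns real-valued features and the logarithm of the exponential loss. It makes no claim about features with values $\pm1$, about additive error in the exponential loss itself, or about exact line search.
\end{enumerate}

\end{document}
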